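# An Electrical Rounding Method for Capacitated Survivable Network Design with Indivisible Protection Cycles

Claude

*Autonomous unpublished manuscript*

A protection cycle in an optical network occupies a whole number of channels, whereas the directed cycle model of survivable network design lets it carry any fraction. We bound the cost of this difference for single edge failures, undirected integer capacities, and positive linear costs. Every design that uses fractional directed cycles or directed p-cycles can be converted, with its routing unchanged, into one with integer cycles at no more than $1+20/\sqrt{\bar y}$ times the capacity cost. Here $\bar y\ge 1$ is the cost-weighted average capacity of the installed edges. The bound is independent of the size and topology of the network. The method also gives a randomized 14-approximation for covering each edge by a prescribed number of cycles. It further shows that integer directed cycles cost at most $3+9/\sqrt{\bar y}$ times as much as any design that survives by global rerouting, where the constant 3 is best possible. The main tool is a new inequality for electrical networks.

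**Keywords:** survivable network design; protection cycles; sums of circuits; randomized rounding; effective resistance

## 1. INTRODUCTION

In capacitated survivable network design one buys integer capacities for the edges of a graph, as cheaply as possible, so that given demands can still be served after any one edge fails. The most economical strategy is *global rerouting*, which recomputes every route after a failure. It is slow and disturbs unaffected traffic. A faster strategy sets spare capacity aside on cycles in advance and sends the interrupted flow around them.

Rajan and Atamtürk [15] introduced a mixed-integer model that chooses the routing together with the slack reserved on directed cycles. They later studied directed p-cycles, which also protect their chords [3]. The slack on a cycle is a continuous variable in these models. A cycle that is physically cross-connected in advance, however, takes a whole channel or a whole fiber, as in [8, 11]. It is therefore important to know whether the efficiency of cycle protection depends on splitting the slack into many tiny cycles.

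The question belongs to the theory of cycle covers. Seymour [17] proved that a nonnegative edge weighting is a fractional sum of cycles exactly when no edge outweighs the rest of a cut containing it. He conjectured that such a weighting is an integer sum of cycles whenever its entries are even integers; see [18]. Alspach, Goddyn, and Zhang [1] proved this for graphs with no Petersen minor. The case where every weight is two is the cycle double cover conjecture, proved by OpenAI in 2026 (see [14]). For uniform weights, covers within a constant factor have long been available [4]. To our knowledge, the conjecture is open for general weights, which are the ones that arise from capacities.

For general graphs and weights, the guarantees known to us lose a logarithmic factor. General rounding methods for covering programs lose the logarithm of the number of edges [6]. Treating each power of two separately loses the logarithm of the largest weight. Chekuri et al. [5] obtained a constant factor for a different protection problem, in which each failure has its own detour and the detours need not be assembled into cycles.

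In this article we remove the logarithm. We assume single edge failures, undirected integer capacities, positive linear costs, and no limit on cycle length. Let $\bar y$ denote the cost-weighted average of a capacity vector $y$ over its support. Our results are as follows.

1. Any design with fractional directed cycles or directed p-cycles can be rounded to integer cycles at $1+20/\sqrt{\bar y}$ times its capacity cost. The factor never exceeds 21, and it tends to one as $\bar y$ grows, uniformly over all networks.
2. Any integer weighting $t$ that satisfies Seymour's cut condition is dominated by an integer sum of cycles costing at most $1+6/\sqrt{\bar t}\le 7$ times as much as $t$. This is a version of Seymour's conjecture for total cost. It yields a randomized 14-approximation for covering edges by cycles with arbitrary multiplicities.
3. If $y$ survives by global rerouting, then integer directed cycles suffice at $3+9/\sqrt{\bar y}\le 12$ times its cost. The constant 3 cannot be lowered.

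We sample cycles from a fractional solution and then repair the edges left short. This pattern is familiar from [6, 13]. The difficulty is that the edges left short can be numerous, and each may lie only on long cycles. We repair them together by adding electrical flows with random signs. The analysis rests on a new inequality: in a 3-edge-connected network, the loop resistances of the edges sum to at most nine times the total resistance. Its proof combines the averaging argument behind Foster's theorem [9] with an edge deletion scheme of the kind Rizzi [16] used to find short cycle bases.

Section 2 describes the models. Section 3 proves the resistance inequality and derives the repair procedure. Section 4 contains the rounding theorems, and Section 5 lists the questions that remain.

## 2. MODELS

Let $G=(N,E)$ be a simple graph with $m$ edges. Each edge $[ij]$ gives two arcs $(ij)$ and $(ji)$, and $F$ is the set of arcs. Cycles of $G$, directed or not, are simple and have at least three edges. For $S\subseteq N$, the cut $\delta(S)$ is the set of edges with exactly one end in $S$.

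A unit of capacity on edge $e$ costs $h_e>0$. We write $hu=\sum_e h_eu_e$ and $u(A)=\sum_{e\in A}u_e$. For a nonzero vector $u\in\mathbb Z_+^E$ with support $H$, we define
$$\bar u=\frac{hu}{h(H)}\ \ge 1 .$$

### 2.1. Directed Cycles and Directed p-Cycles

Let $x^k_{ij}$ be the flow of commodity $k$ on arc $(ij)$, and let $g_{ij}=\sum_k x^k_{ij}$. Each commodity has one source and one sink, and $b^k_i$ is its net supply at node $i$. Let $z_C$ be the slack on directed cycle $C$. Let $\mathscr C_{ij}$ be the set of directed cycles that contain $(ij)$, and let $\mathscr P_{ij}$ be the set of those that protect $(ij)$. A *design* is a triple $(x,y,z)$ with $x,z\ge 0$ and $y\in\mathbb Z_+^E$ that satisfies

$$\sum_{j}x^k_{ij}-\sum_j x^k_{ji}=b^k_i\qquad \forall\, i\in N,\ \forall\, k, \tag{1}$$

$$g_{ij}\le z(\mathscr P_{ij})\qquad \forall\,(ij)\in F, \tag{2}$$

$$g_{ij}+z(\mathscr C_{ij})\le y_{[ij]}\qquad \forall\,(ij)\in F. \tag{3}$$

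Its cost is $hy$. Taking $\mathscr P_{ij}=\mathscr C_{ji}$ gives the model RFC of [15]. Adding to $\mathscr P_{ij}$ the directed cycles that have $[ij]$ as a chord gives the directed p-cycle model, which we call RFP. A design has *integer cycles* if $z$ is integral. We omit routing costs, because our constructions never change $x$.

We do not assume that the linear relaxation of RFC can be solved efficiently. A polynomial pricing method is stated in [15], but for arbitrary arc costs the pricing problem includes detecting negative cycles in mixed graphs, which is NP-complete [2]. Our rounding procedure accepts any design, however it was found.

### 2.2. Global Rerouting

A vector $y\in\mathbb Z_+^E$ *survives by global rerouting* if, for every edge $e$, all demands can be routed in $G-e$ with at most $y_{[ij]}$ units on each arc $(ij)$. Every protection scheme needs this property, so it is the natural benchmark.

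### 2.3. Cycle Multicovers

The *load* of an edge in a multiset of undirected cycles is the number of members that contain it. The multiset is a *multicover* of $w\in\mathbb Z_+^E$ if each edge $e$ has load at least $w_e$. Its cost is the sum of $h(C)$ over its members.

A vector $t\in\mathbb R_+^E$ is *balanced* if $t_e\le t(\delta(S)\setminus e)$ whenever $e\in\delta(S)$.

**Theorem 2.1** (Seymour [17]). *A vector is a nonnegative combination of incidence vectors of cycles if and only if it is balanced.*

For rational $t\ne0$, such a combination can be found in polynomial time. Indeed, $t/t(E)$ lies in the convex hull of the even subgraphs. One can optimize over this polytope using $T$-joins [7], so the constructive Carathéodory theorem of [10] applies.

For $u\in\mathbb Z_+^E$, define $u^*\le u$ by
$$u^*_e=\min\Big\{u_e,\ \min_{S:\,e\in\delta(S)}u(\delta(S)\setminus e)\Big\}.$$

**Lemma 2.2.** *The vector $u^*$ is integral and balanced.*

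**Proof.** Integrality is clear. Fix a reference orientation, and allow circulations to take either sign. Every circulation $f$ satisfies $|f_e|\le\sum_{a\in\delta(S)\setminus e}|f_a|$ for $e\in\delta(S)$. Hence $|f|\le u$ implies $|f|\le u^*$.

By the max-flow min-cut theorem, for each $e$ there is a circulation with $|f|\le u$ and $|f_e|=u^*_e$. For this circulation, the preceding inequality gives $u^*_e\le u^*(\delta(S)\setminus e)$. ■

The next example shows that a good rounding procedure must create new cycles.

EXAMPLE 1. Form a chain with one stage for each $n$-element subset $A$ of $\{1,\dots,2n\}$. Each stage consists of two internally disjoint paths of length two between its end nodes. Close the chain with an edge of cost 1, and give all other edges negligible cost. Let the cycle $C_j$ take the first path of stage $A$ if $j\in A$, and the second path otherwise.

Weight $1/n$ on each of $C_1,\dots,C_{2n}$ puts load 1 on every stage edge and load 2 on the closing edge, at a cost of about 2. However, any $n$ of these cycles all take the first path of some stage. A multicover that uses only the $C_j$ therefore costs more than $n=\Omega(\log m)$.

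## 3. A RESISTANCE INEQUALITY

In Sections 3.1 and 3.2, $H$ is a bridgeless multigraph, possibly with loops, and has a reference orientation. We regard $h_e>0$ as the resistance of edge $e$.

### 3.1. Loop Resistance

Let $\mathscr Z$ be the space of real circulations of $H$, with inner product $\langle f,f'\rangle=\sum_e h_ef_ef'_e$. The *loop resistance* of an edge $e$ is
$$\rho_e=\min\{\|f\|^2: f\in\mathscr Z,\ f_e=1\}.$$
It equals $h_e$ plus the effective resistance between the ends of $e$ in $H-e$.

Let $v_e\in\mathscr Z$ be the vector with $\langle v_e,f\rangle=f_e$ for all $f\in\mathscr Z$. It is nonzero because $e$ is not a bridge. By the Cauchy–Schwarz inequality,
$$\rho_e=1/\|v_e\|^2, \tag{4}$$
and the minimum is attained by $v_e/\|v_e\|^2$.

Two distinct edges $e,e'$ are *in series* if every cycle through $e$ contains $e'$. This happens exactly when $e$ is a bridge of $H-e'$, that is, when $\{e,e'\}$ is a cut. It is also equivalent to $v_e=\pm v_{e'}$.

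The edges thus fall into *series classes*. The edges of a class $\sigma$ lie on the same cycles and have a common loop resistance $\rho_\sigma$. We put
$$\rho(H)=\sum_\sigma\rho_\sigma ,$$
counting each class once. In a 3-edge-connected multigraph, every class is a single edge.

### 3.2. The Inequality

We first find an edge that is cheap to delete.

**Lemma 3.1.** *Let $H$ be loopless and 3-edge-connected, with at least two nodes. Then some edge $g$ satisfies $\rho_g\le 3h_g$ and lies in at most two cuts of size three.*

**Proof.** Let $V$ be the node set of $H$, and write $d(S)=|\delta(S)|$. Choose an inclusion-minimal set $S\subseteq V$ with $|S|\ge2$ and $d(S)\le3$. Such a set exists because $V$ qualifies. Let $E_S$ be the set of edges with both ends in $S$.

All degrees are at least three, so $2|E_S|\ge3|S|-3>0$. The circulations supported on $E_S$ therefore form a space of dimension
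$$p\ \ge\ |E_S|-|S|+1\ \ge\ |E_S|/3 .$$
Let $f^1,\dots,f^p$ be an orthonormal basis of this space. By Bessel's inequality and (4),
$$p=\sum_{e\in E_S}h_e\sum_{i=1}^p\langle v_e,f^i\rangle^2\le\sum_{e\in E_S}\frac{h_e}{\rho_e}.$$
Hence some $g\in E_S$ has $h_g/\rho_g\ge1/3$.

Now let $\delta(T)$ be a cut of size three that contains $g$. Both $S\cap T$ and $S\setminus T$ are nonempty. Suppose that $T\setminus S$ and $V\setminus(S\cup T)$ are also nonempty. Then $d(S)=3$, and the standard cut inequalities give
$$d(S\cap T)+d(S\cup T)\le6,\qquad d(S\setminus T)+d(T\setminus S)\le 6 .$$
Each of the four terms is at least three, so $d(S\cap T)=d(S\setminus T)=3$. But $d(S)\equiv d(S\cap T)+d(S\setminus T)\pmod 2$, a contradiction.

Thus $T$ or $V\setminus T$ is a proper subset of $S$. By minimality it is a single node, which must be an end of $g$. There are at most two such cuts. ■

**Theorem 3.2.** *Every bridgeless multigraph $H$ with positive resistances satisfies*
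$$\rho(H)\le 9\,h(H). \tag{5}$$

**Proof.** We use induction on the number of edges. The case with no edges is trivial. Both sides of (5) add over components, so we may assume that $H$ is connected. A loop $e$ is a class by itself, has $\rho_e=h_e$, and does not affect the other edges. We may therefore assume that there are no loops.

Suppose that two edges $e,e'$ are in series. Contract $e'$, and give $e$ the resistance $h_e+h_{e'}$. Restricting circulations to the remaining edges is a bijection onto the circulations of the new multigraph. It preserves the norm because $f_e^2=f_{e'}^2$. The new multigraph is thus bridgeless and has the same $\rho(H)$ and $h(H)$, so induction applies.

We may now assume that $H$ is 3-edge-connected. Take $g$ as in Lemma 3.1, and let $H'=H-g$, which is bridgeless. Two edges $a,b$ are in series in $H'$ exactly when $\{g,a,b\}$ is a cut of $H$. There are at most two such pairs. Hence the series classes of $H'$ are single edges and at most two pairs.

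The circulations of $H'$ form the orthogonal complement of $v_g$. The vector that represents an edge $a$ in $H'$ is therefore the projection of $v_a$ onto this complement. Writing $\rho'$ for loop resistances in $H'$, we obtain $\rho'_a\ge\rho_a$ from (4).

For a class $\sigma=\{a,b\}$ of $H'$, we claim that
$$\rho_a+\rho_b\le\rho'_\sigma+\rho_g. \tag{6}$$
After reversing $a$ or $b$ if necessary, conservation across the cut $\{g,a,b\}$ gives $v_g=v_a+v_b$. Write
$$v_a=\alpha v_g+w,\qquad v_b=\beta v_g-w,$$
where $\alpha+\beta=1$ and $w\perp v_g$. Put $A=\alpha^2\|v_g\|^2$, $B=\beta^2\|v_g\|^2$, and $W=\|w\|^2=1/\rho'_\sigma>0$. Then
$$\rho_a+\rho_b-\rho'_\sigma=\frac1{W+A}+\frac1{W+B}-\frac1W=\frac{W^2-AB}{W(W+A)(W+B)}\le\frac{W}{(W+A)(W+B)} .$$
Since $W^2+AB\ge2W\sqrt{AB}$, we have
$$(W+A)(W+B)\ge W(\sqrt A+\sqrt B)^2=W(|\alpha|+|\beta|)^2\|v_g\|^2\ge W/\rho_g .$$
This proves (6).

Summing over the edges of $H$ and applying the induction hypothesis, we obtain
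$$\rho(H)\le\rho(H')+3\rho_g\le9h(H')+9h_g=9h(H).\qquad ■$$

The use of resistance is essential. If $\rho_e$ is replaced by the length of a shortest cycle through $e$, then (5) fails by a logarithmic factor on 3-edge-connected cubic graphs of logarithmic girth.

### 3.3. Covering with Electrical Flows

We now turn loop resistances into integer cycles.

**Lemma 3.3.** *Let $H$ be a bridgeless subgraph of $G$, and give each series class $\sigma$ of $H$ an integer $\xi_\sigma\ge0$. A randomized algorithm finds a multiset of cycles of $H$ in which every edge of every class $\sigma$ has load at least $\xi_\sigma$. It runs in expected polynomial time, and the expected cost of its output is at most*
$$(2+\sqrt2)\Big(h(H)\sum_\sigma\xi_\sigma^2\rho_\sigma\Big)^{1/2}. \tag{7}$$

**Proof.** Choose an edge $e(\sigma)$ in each class. Let $\varphi^\sigma$ be the circulation with value 1 on $e(\sigma)$ and $\|\varphi^\sigma\|^2=\rho_\sigma$; it is found by solving a linear system. For a set $U$ of classes, put $\Phi(U)=\sum_{\sigma\in U}\xi_\sigma^2\rho_\sigma$. Let $U_0$ be the set of classes with $\xi_\sigma>0$.

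In round $j=0,1,\dots$, draw independent uniform signs $\varepsilon_\sigma$ and form
$$f=\sum_{\sigma\in U_j}\varepsilon_\sigma\xi_\sigma\varphi^\sigma .$$
Call $\sigma\in U_j$ *served* if $|f_{e(\sigma)}|\ge\xi_\sigma$, and let $U_{j+1}$ consist of the other classes of $U_j$. Stop when no class remains.

The value $f_{e(\sigma)}$ equals $\varepsilon_\sigma\xi_\sigma$ plus a term independent of $\varepsilon_\sigma$. At least one of the two signs therefore serves $\sigma$, so a class survives $j$ rounds with probability at most $2^{-j}$. It follows that the expected number of rounds is $O(\log m)$, and that
$$\mathbb E\,\Phi(U_j)\le2^{-j}\Phi(U_0).$$

To obtain the cycles of round $j$, orient the edges so that $f\ge0$. By the integrality of minimum-cost circulations, we can find an integer circulation $f'$ with $\lfloor f\rfloor\le f'\le\lceil f\rceil$ and $hf'\le hf$. Decompose $f'$ into at most $m$ directed cycles with integer multiplicities. Each edge has only one orientation, so these are cycles of $H$. If $\sigma$ is served, they give $e(\sigma)$, and hence every edge of $\sigma$, a load of at least $\xi_\sigma$.

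These cycles cost at most $\sum_eh_e|f_e|\le\sqrt{h(H)}\,\|f\|$. Given $U_j$, independence of the signs yields $\mathbb E\|f\|^2=\Phi(U_j)$. By Jensen's inequality, round $j$ has expected cost at most $2^{-j/2}\sqrt{h(H)\Phi(U_0)}$. Summing over $j$ gives (7). ■

**Corollary 3.4.** *Suppose that the integers $\xi_\sigma$ are random, with arbitrary dependence, and that $\mathbb E\,\xi_\sigma^2\le s^2$ for every $\sigma$. Then the multiset of Lemma 3.3 has expected cost at most $\frac{41}{4}\,s\,h(H)$.*

**Proof.** Apply Jensen's inequality and (5) to (7), and note that $3(2+\sqrt2)<41/4$. ■

## 4. ROUNDING RESULTS

Each theorem of this section is proved by a randomized algorithm. On rational data the algorithm runs in expected polynomial time, always returns a feasible solution, and meets the stated bound in expectation. The existence statements follow. The final constants have enough slack for the parameter $\lambda$ to be replaced by a nearby rational.

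### 4.1. Sampling Cycles

Given weights $z_C\ge0$ and a parameter $\lambda>0$, round each $(1+\lambda)z_C$ independently to one of its neighboring integers, preserving its mean. Call the result $\hat z_C$.

**Lemma 4.1.** *For any set $\mathscr A$ of cycles, let $D=z(\mathscr A)-\hat z(\mathscr A)$ and $D^+=\max\{D,0\}$. Then*
$$\mathbb E\,(D^+)^2\le\Big(\frac{3}{4\lambda}\Big)^2,\qquad \operatorname{Var}\hat z(\mathscr A)\le(1+\lambda)z(\mathscr A).$$

**Proof.** The variable $\hat z(\mathscr A)$ is a sum of independent 0–1 variables, some of them constant, with total mean $(1+\lambda)z(\mathscr A)$. This gives the variance bound. It also gives
$$\mathbb E\exp(-\lambda\hat z(\mathscr A))\le\exp\big(-(1+\lambda)(1-\exp(-\lambda))\,z(\mathscr A)\big)\le\exp(-\lambda z(\mathscr A)),$$
where the last step uses $\exp(-\lambda)\le1/(1+\lambda)$. Hence $\mathbb E\exp(\lambda D)\le1$.

For $s\ge0$, the function $s^2\exp(-\lambda s)$ is largest at $s=2/\lambda$, where it is less than $9/(16\lambda^2)$. Thus $(D^+)^2\le 9\exp(\lambda D)/(16\lambda^2)$, and the first bound follows. ■

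The first bound does not depend on $z(\mathscr A)$. This lets us treat lightly and heavily loaded edges in a single step.

### 4.2. Cycle Multicovers

**Theorem 4.2.** *Let $t\ne0$ be a balanced integer vector with support $H$. For every $\lambda>0$, there is a multicover of $t$ by cycles of $H$ with cost at most*
$$(1+\lambda)\,ht+\frac8\lambda\,h(H). \tag{8}$$
*In particular, there is one with cost at most*
$$ht+6\sqrt{ht\cdot h(H)}=\Big(1+\frac6{\sqrt{\bar t}}\Big)ht\ \le\ 7\,ht. \tag{9}$$

**Proof.** By Theorem 2.1, $t$ is the load vector of some weights $z_C\ge0$ on cycles of $H$. In particular, $H$ is bridgeless. Sample $\hat z$ as in Section 4.1. The sample has expected cost $(1+\lambda)ht$.

For a series class $\sigma$ of $H$, let $\mathscr A_\sigma$ be the set of cycles of $H$ through $\sigma$. Every $e\in\sigma$ has $t_e=z(\mathscr A_\sigma)$ and has load $\hat z(\mathscr A_\sigma)$ in the sample. All edges of $\sigma$ therefore have the same integer shortfall
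$$\xi_\sigma=\big(z(\mathscr A_\sigma)-\hat z(\mathscr A_\sigma)\big)^+ .$$

Adding the cycles of Lemma 3.3 to the sample gives a multicover of $t$. By Lemma 4.1 and Corollary 3.4, the added cycles have expected cost at most $\frac{41}4\cdot\frac3{4\lambda}h(H)\le\frac8\lambda h(H)$. This proves (8). Taking $\lambda=3/\sqrt{\bar t}$ gives (9). ■

Some error term is unavoidable. In a bridgeless cubic graph with unit costs, let $t$ equal an odd integer $\kappa$ on every edge. The loads at each node have an even sum, so every multicover costs at least $(1+1/(3\kappa))\,ht$.

Because (8) holds for all costs, it has a form that does not mention them.

**Corollary 4.3.** *For every balanced integer vector $t$ and every $\lambda>0$, there is a probability distribution on multicovers of $t$ under which each edge $e$ has expected load at most $(1+\lambda)t_e+8/\lambda$.*

**Proof.** Assume $t\neq0$, and let $H$ be its support. Consider the load vectors of multicovers by cycles of $H$. By Dickson's lemma only finitely many are minimal, so their convex hull plus $\mathbb R^H_+$ is a polyhedron. If the vector of claimed bounds lay outside it, some $h\ge0$ would separate the two strictly. A small perturbation makes $h$ positive and contradicts (8). ■

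We next allow requirements that are not balanced. By Theorem 2.1, the linear relaxation of the problem of finding a cheapest multicover of $w$ has value
$$\mathrm{LP}(w)=\min\{ht:\ t\ge w,\ t\text{ balanced}\}.$$

We use Jain's theorem [12] in the following form. Suppose we are given preinstalled integer capacities, integer edge-connectivity requirements between pairs of nodes, and candidate edges of unit capacity. If the cut relaxation is feasible, then one can select in polynomial time a set of candidates that meets the requirements and costs at most twice the value of that relaxation.

**Theorem 4.4.** *Let $w\in\mathbb Z_+^E$ vanish on the bridges of $G$. Then $w$ has a multicover of cost at most $14\,\mathrm{LP}(w)$. Hence the minimum-cost multicover problem has a randomized 14-approximation algorithm.*

**Proof.** Assume $w\ne0$. Find an optimal $t$ in polynomial time, separating the balance constraints by minimum cuts. Let $E_1=\{e:t_e\ge1\}$, which contains the support of $w$.

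Preinstall capacity $\lceil t_e\rceil\le2t_e$ on each $e\in E_1$, and let the other edges be the candidates. For each $e$ with $w_e>0$, require connectivity $\lceil t_e\rceil+w_e$ between the ends of $e$. The restriction of $t$ to the candidates is feasible for the cut relaxation, because every cut containing such an edge $e$ satisfies $t(\delta(S)\setminus e)\ge t_e\ge w_e$.

Jain's theorem now gives an integer capacity vector $u$ with $hu\le2ht$. For each $e$ with $w_e>0$, it satisfies $u_e=\lceil t_e\rceil\ge w_e$, and $u(\delta(S)\setminus e)\ge w_e$ whenever $e\in\delta(S)$. Thus $u^*\ge w$.

By Lemma 2.2, $u^*$ is a balanced integer vector. Theorem 4.2 gives a multicover of $u^*$ with cost at most $7hu^*\le14ht$. ■

### 4.3. Directed Cycles and Directed p-Cycles

We now prove the main result. Its input is a design together with the list of its cycles of positive slack.

**Theorem 4.5.** *Let $(x,y,z)$ be a design for RFC or RFP with $y\ne0$. Then the same model has a design $(x,y',z')$ with integer cycles such that $y'$ vanishes wherever $y$ does and*
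$$hy'\le\Big(1+\frac{20}{\sqrt{\bar y}}\Big)hy\ \le\ 21\,hy .$$

**Proof.** Let $H$ be the support of $y$, and let $H_0$ be $H$ without its bridges. By (3), every cycle with positive slack lies in $H$, and hence in $H_0$. An edge with positive flow belongs to $H$ by (3). By (2), it lies on such a cycle or is a chord of one, so it also belongs to $H_0$. We put $y'=0$ outside $H_0$ and consider only cycles of $H_0$ from now on.

We claim that, for each series class $\sigma$ of $H_0$, the arcs of $\sigma$ give at most two distinct sets $\mathscr P_{ij}$. This is clear if $\sigma$ is a single edge, so suppose that $|\sigma|\ge2$. A chord of a cycle lies on two cycles that share no other edge, and so it is in series with no other edge. Thus no edge of $\sigma$ is a chord, and $\mathscr P_{ij}=\mathscr C_{ji}$ for the arcs of $\sigma$ in both models. The edges of $\sigma$ can be oriented so that every circulation takes a common value on them. A directed cycle that meets $\sigma$ therefore uses all of its edges forward or all of them backward. This proves the claim.

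Put $\lambda=3/\sqrt{\bar y}\le 3$, and sample $\hat z$ as in Section 4.1. For each class $\sigma$, define
$$\xi_\sigma=\max_{(ij):\,[ij]\in\sigma}\Big\lceil\big(z(\mathscr P_{ij})-\hat z(\mathscr P_{ij})\big)^+\Big\rceil .$$
The maximum involves at most two distinct variables. Lemma 4.1 and Minkowski's inequality give
$$\big(\mathbb E\,\xi_\sigma^2\big)^{1/2}\le1+\frac{3\sqrt2}{4\lambda}.$$
Apply Lemma 3.3 to $H_0$, and let $r$ be the load vector of the resulting cycles. By Corollary 3.4,
$$\mathbb E\,hr\le\Big(\frac{41}4+\frac{11}\lambda\Big)h(H). \tag{10}$$

Obtain $z'$ from $\hat z$ by adding each of these cycles once in each direction. For every arc $(ij)$ of $H_0$,
$$z'(\mathscr P_{ij})\ge\hat z(\mathscr P_{ij})+r_{[ij]}\ge z(\mathscr P_{ij})\ge g_{ij},$$
so (2) holds. For each $e=[ij]\in H_0$, let $y'_e$ be the least integer for which (3) holds on both arcs with $z'$ in place of $z$. Then $(x,y',z')$ is a design with integer cycles.

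It remains to bound its cost. Put $X_{ij}=\hat z(\mathscr C_{ij})-(1+\lambda)z(\mathscr C_{ij})$. Constraint (3) for the original design gives
$$y'_e\le(1+\lambda)y_e+\max\{X_{ij},X_{ji}\}+r_e+1. \tag{11}$$
No cycle contains both $(ij)$ and $(ji)$, so $X_{ij}$ and $X_{ji}$ are independent. Each has mean zero and, by Lemma 4.1, variance at most $(1+\lambda)y_e\le4y_e$. Therefore
$$\mathbb E\max\{X_{ij},X_{ji}\}=\tfrac12\,\mathbb E|X_{ij}-X_{ji}|\le\sqrt{2y_e}.$$

By the Cauchy–Schwarz inequality, $\sum_eh_e\sqrt{y_e}\le hy/\sqrt{\bar y}$. Combining this with (10), (11), and $h(H)=hy/\bar y$, we find
$$\frac{\mathbb E\,hy'}{hy}\le1+\frac{3+\sqrt2+11/3}{\sqrt{\bar y}}+\frac{45}{4\bar y}\le1+\frac{20}{\sqrt{\bar y}},$$
where the last step uses $\bar y\ge1$. ■

### 4.4. Comparison with Global Rerouting

With fractional cycles, a factor of 3 over global rerouting is a short consequence of Theorem 2.1. Theorem 4.2 extends it to integer cycles, up to a lower-order term.

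**Theorem 4.6.** *Let $y\ne0$ survive by global rerouting. Let $x$ be any routing of the demands along simple paths with $g_{ij}\le y_{[ij]}$ for all arcs. Then RFC has a design $(x,y',z')$ with integer cycles such that*
$$hy'\le\Big(3+\frac9{\sqrt{\bar y}}\Big)hy\ \le\ 12\,hy .$$

**Proof.** We first show that $g_{ij}\le2y^*_e$ for each arc $(ij)$, where $e=[ij]$. Take a set $S$ with $i\in S$ and $j\notin S$, and put $R=y(\delta(S)\setminus e)$.

The total demand from $S$ to $N\setminus S$ is at most $R$, since it can be routed without $e$. Every other path through $(ij)$ starts outside $S$ or ends inside $S$, so it uses some arc entering $S$. That arc is not $(ji)$, because the path is simple. These other paths therefore also carry at most $R$ in total. Thus $g_{ij}\le2R$. Together with $g_{ij}\le y_e$, this gives $g_{ij}\le2y^*_e$.

By Lemma 2.2, $t=2y^*$ is a balanced integer vector, and $t\le2y$. If $t=0$, there is no flow to protect. Otherwise, let $H$ be the support of $y$. By (9), there is a multicover of $t$ whose load vector $\ell$ satisfies
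$$h\ell\le2hy+6\sqrt{2hy\cdot h(H)}\le\Big(2+\frac9{\sqrt{\bar y}}\Big)hy .$$

Let $z'$ use each of its cycles once in each direction, and put $y'=y+\ell$. Both arcs of an edge $e$ have slack $\ell_e\ge2y^*_e$, which gives (2). Their flows are at most $y_e$, which gives (3). ■

The constant 3 cannot be lowered, even with fractional cycles, free choice of routing, and arbitrarily large capacities.

EXAMPLE 2. Let $G=K_{2,n}$, with $n\ge3$, hubs $a$ and $b$, and other nodes $s_1,\dots,s_n$. Each edge $[s_ib]$ costs 1, and each edge $[as_i]$ costs a small $\eta>0$. Fix a positive integer $\kappa$. Each $s_i$ sends $\kappa$ units to $a$, and each hub sends $(n-2)\kappa$ units to the other.

Install capacity $2\kappa$ on each $[as_i]$ and $\kappa$ on each $[s_ib]$, at cost $(1+2\eta)n\kappa$. If an edge at $s_i$ fails, the traffic between the hubs uses the other $n-1$ paths. These paths also have room for the demand of $s_i$ if it must go through $b$. Hence the network survives by global rerouting.

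In any design for RFC, the arcs entering $a$ carry a flow of at least $(2n-2)\kappa$. By (2), the arcs leaving $a$ carry at least this much slack. Every directed cycle through $(as_i)$ continues along $(s_ib)$, so the arcs entering $b$ carry the same slack. They also carry a flow of at least $(n-2)\kappa$. By (3), the design costs at least $(3n-4)\kappa$.

The ratio tends to 3 as $n\to\infty$ and $\eta\to0$, for every $\kappa$. No cycle of $G$ has a chord, so the same holds for RFP.

## 5. CONCLUSIONS

For single edge failures and undirected integer capacities, making protection cycles indivisible raises the cost by at most a constant factor. The relative increase vanishes as the average capacity grows, however large the network is. Continuous cycle variables are therefore a sound approximation in heavily loaded networks, provided that new cycles may be added during rounding.

Our bounds concern total cost and expected loads. They do not give one multicover whose load is within a constant factor of $t_e$ on every edge, and they do not settle Seymour's conjecture. The relative error in Theorem 4.2 is $O(1/\sqrt{\bar t})$, while parity forces only $\Omega(1/\bar t)$, and it would be interesting to close this gap. We have not optimized the other constants. Node failures, limits on cycle length, and costs that differ between the two directions of an edge are not covered by the present method.
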